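# DIMENSION-FREE COMPLEXITY BOUNDS FOR PARTIALLY SEPARABLE OPTIMIZATION WITH CONVEX ELEMENTS AND SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing, subject to bounds, a weighted average of convex element functions. Each element has at most $d$ internal variables, which are known to lie in $[-1,1]$ at some solution. Cost is counted in *sweeps*, in which every element is evaluated once, with a subgradient, at an argument of its own. Up to logarithmic factors in $d/\varepsilon$, accuracy $\varepsilon$ is reached in $O(d^4\varepsilon^{-1/2})$ sweeps if the elements have unit Lipschitz constants, and in $O(d^4\varepsilon^{-1/3})$ sweeps if their gradients do. These bounds do not depend on the number of variables, the number of elements or their coupling. They improve on the orders $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ of splitting and accelerated gradient methods. When $d$ is of order $\log(1/\varepsilon)$, both bounds are shown to be optimal up to logarithmic factors, even among randomized algorithms that receive all local information about the elements.

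**Key words.** partial separability, optimization with bounds, evaluation complexity, lower bounds

## 1. Introduction

Large bound constrained problems are very often sums of many small pieces. Griewank and Toint [7], [8] formalized this property as partial separability and exploited it by keeping a separate quadratic model of each piece. Conn, Gould and Toint [3] close their convergence theory for bound constrained problems by proposing this class as an application, and they observe that the efficiency of an existing partitioned code had outrun its theory. Behind that observation lies a basic question. If the pieces stay small while their number grows without limit, how many evaluations does the problem require?

For convex elements, the available answers are of two kinds. The first kind depends on the number $m$ of elements. Interior point methods take a number of iterations proportional to $\sqrt m\log(1/\varepsilon)$ when suitable barriers are available [13]. Dong, Jiang, Lee, Padmanabhan and Ye [5] need a nearly linear number of evaluations of single elements, made one after another.

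The second kind is independent of the size of the problem. Splitting methods [9] and smoothing [12] take order $\varepsilon^{-1}$ iterations for Lipschitz elements, and accelerated gradient methods [12] take order $\varepsilon^{-1/2}$ for smooth ones. There are corresponding lower bounds [17], but their elements have high dimension. Faster rates are known for particular, explicitly given elements of one variable, such as the order $\varepsilon^{-4/5}$ of Bullins and Peng [2] and the reweighted interior point methods for network flows [10]. One may also tabulate every element, but this costs about $\varepsilon^{-d/2}$ evaluations for elements of $d$ variables.

This paper shows that small elements are worth one further power of the iteration count: the error can be made to fall like $k^{-2}$ without smoothness, and almost like $k^{-3}$ with it. Under the normalization of § 2, and omitting logarithmic factors, the numbers of sweeps are as follows.

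| Convex elements | Order of classical methods | Upper bound | Lower bound for $d\approx\log(1/\varepsilon)$ |
|---|---|---|---|
| Lipschitz | $\varepsilon^{-1}$ | $d^4\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Lipschitz gradient | $\varepsilon^{-1/2}$ | $d^4\varepsilon^{-1/3}$ | $\varepsilon^{-1/3}$ |

To our knowledge, these bounds are new. They count evaluations, not arithmetic. In the Lipschitz case, however, the only large subproblem of an iteration is one bound constrained convex quadratic program with a partitioned Hessian.

The central device is a central difference stencil whose position and shape are optimized for each element. Several other ingredients are borrowed. The averaging of inexact quadratic models follows [12], [4] and [6], and the determinant term that shapes the stencil recalls the method of inscribed ellipsoids [16]. The smooth case uses a variant of Sherman's area-convex regularizer [15]. The lower bound follows Nemirovski's plan [11] of forcing information to be discovered in sequence (see [18] for nonconvex problems), and uses the polynomial set systems of [14] to keep the elements small.

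Section 2 describes the problem and the algorithm, § 3 contains the upper and lower bounds, and § 4 discusses what remains open.

## 2. An algorithm for partially separable problems

The problem is

$$\min_{x\in\Omega} f(x)=\sum_{i=1}^m\omega_i f_i(U_ix),\qquad \omega_i>0,\quad \sum_i\omega_i=1. \tag{1}$$

The weights, the $d\times n$ matrices $U_i$ and the box $\Omega$ are known. The upper bounds hold equally for any nonempty polyhedron $\Omega$. The components of $U_ix$ are the *internal variables* of element $i$; smaller elements are padded with dummy variables. Let $Q=[-1,1]^d$. We always assume the following.

**(AS.1)** Each $f_i:\mathbf R^d\to\mathbf R$ is convex.

**(AS.2)** Problem (1) has a minimizer $x_*$ with $U_ix_*\in Q$ for all $i$.

Thus a solution lies in a given $l_\infty$ region of the internal variables. We write $f_*=f(x_*)$ and add one of two conditions.

**(AS.3)** All subgradients of each $f_i$ lie in $Q$.

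**(AS.4)** Each $f_i$ is differentiable, and $\|\nabla f_i(z)-\nabla f_i(z')\|\le\|z-z'\|$.

Here $\|\cdot\|$ is the Euclidean norm, and $\|z\|_M^2=z^TMz$. For an unweighted sum of elements with radii $R_i$ and Lipschitz constants $L_i$, this normalization measures the error relative to $\sum L_iR_i$ under (AS.3), and to $\sum L_iR_i^2$ under (AS.4).

A *sweep* chooses one argument $z_i\in\mathbf R^d$ for each element and returns $f_i(z_i)$ and a subgradient. Our algorithms use only arguments in $Q$. Suppose, for instance, that $\Omega=[-1,1]^n$, that each $U_i$ selects some of the variables, and that the elements fall into $\chi$ groups within which no variable is shared. Then a sweep amounts to $\chi$ ordinary elementwise evaluations of $f$ at feasible points. Calculations with known functions are taken to be exact.

We now describe the local operation applied to an element $\varphi=f_i$. A *stencil* is a pair $(c,S)$, with $S$ symmetric positive definite, such that the $2d$ points $z_j^\pm=c\pm Se_j$ lie in $Q$. The entries of $S$ are then at most one in modulus, so $S\preceq dI$. We put

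$$\bar\varphi=\frac1{2d}\sum_{j}\big[\varphi(z_j^+)+\varphi(z_j^-)\big],\qquad \delta_j=\tfrac12\big[\varphi(z_j^+)-\varphi(z_j^-)\big].$$

Given vectors $p,v$, a matrix $M\succ0$ and a number $\mu>0$, a *probe with data* $(p,v,M,\mu)$ is a stencil for which the vector

$$y=v+M(p-c) \tag{2}$$

satisfies

$$\varphi(z)\ \ge\ \hat\ell(z):=\bar\varphi-3d\mu+y^T(z-c)+\frac\mu2\|z-c\|^2_{S^{-1}}\qquad(z\in Q). \tag{3}$$

Lemma 1 shows how to find one. A probe also yields a model of the convex conjugate $\varphi^*$, namely

$$\hat\lambda(\eta)=\eta^Tc-\bar\varphi+\frac1{2d}\|\eta-g\|_S^2,\qquad g=\arg\min_{\eta\in Q}\big(\tfrac12\eta^TS\eta-\delta^T\eta\big). \tag{4}$$

The Hessians of $\hat\ell$ and $\hat\lambda$ have product $(\mu/d)I$, whatever the shape of the stencil. Adding isotropic curvature to both models, at a cost of order $\mu$, would give a product of order $\mu^2$ only. This difference is the source of the faster rate.

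The algorithm keeps quadratic models $\ell_{ik}$ of $f_i$ and $\lambda_{ik}$ of $f_i^*$, with Hessians $A_{ik}$ and $W_{ik}$. Its parameters are

$$\sigma_k=\frac4{k+4},\qquad \alpha_k=\frac{\sigma_k}{1+\sigma_k}.$$

**Algorithm A.**

*Step 0.* Set $k=0$ and

$$\ell_{i0}(z)=f_i(0)-\tfrac32d+\tfrac12\|z\|^2,\qquad \lambda_{i0}(\eta)=-f_i(0)-\tfrac12d+\tfrac12\|\eta\|^2.$$

Let $x_0=w_0$ minimize $\sum_i\omega_i\ell_{i0}(U_ix)$ over $\Omega$.

*Step 1.* Probe all elements in parallel, with data

$$p=U_iw_k,\qquad v=\nabla\lambda_{ik}^*(U_ix_k),\qquad M=A_{ik}/\sigma_k,\qquad \mu=d\sigma_{k+1}^2.$$

*Step 2.* Using (3) and (4), set

$$\ell_{i,k+1}=(1-\alpha_k)\ell_{ik}+\alpha_k\hat\ell_i,\qquad \lambda_{i,k+1}=(1-\alpha_k)\lambda_{ik}+\alpha_k\hat\lambda_i.$$

*Step 3.* Let $w_{k+1}$ minimize $\sum_i\omega_i\ell_{i,k+1}(U_ix)$ over $\Omega$.

*Step 4.* Set $x_{k+1}=(1-\alpha_k)x_k+\alpha_kw_{k+1}$. Increase $k$ by one and return to Step 1.

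The quadratic in Step 3 is convex and bounded below, so its minimum on $\Omega$ is attained. All iterates are feasible. If $\Omega$ is an affine subspace, Step 3 is a single linear system.

## 3. Complexity analysis

We first bound the cost of a probe. We then analyse Algorithm A, modify it for smooth elements, and prove the lower bounds.

### 3.1. Computing a probe

**LEMMA 1.** *Let $\varphi$ satisfy* (AS.1) *and either* (AS.3) *or* (AS.4). *Let $\nu=\min\{1,\mu,\lambda_{\min}(M)\}$. Then a probe with data $(p,v,M,\mu)$ can be found deterministically with $O(d^3\log(2d/\nu))$ evaluations of $\varphi$ in $Q$.*

*Proof.* Under (AS.4), subtract $\nabla\varphi(0)^Tz$ from $\varphi$ and $\nabla\varphi(0)$ from $v$; this does not affect (3). In both cases, the subgradients of $\varphi$ on $Q$ then have norm at most $\sqrt d$.

The stencils form a convex set of dimension $N=d+d(d+1)/2$. On it define

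$$\Theta(c,S)=-v^Tc+\tfrac12\|c-p\|_M^2-\mu\log\det S,\qquad \Phi_\psi=\bar\psi+\Theta,$$

where $\bar\psi$ is the stencil mean of a convex function $\psi$. The function $\Theta$ has compact level sets. Since $S\preceq dI$, it is strongly convex with modulus $\nu/d^2$ in the norm $(\|c\|^2+\|S\|_F^2)^{1/2}$.

If $\psi$ is $\sqrt d$-Lipschitz on $Q$, then $\bar\psi$ varies by at most $2d$. The minimizer of $\Phi_\psi$ therefore lies in the known convex body $\mathcal K=\{\Theta\le\min\Theta+2d\}$, on which $\Phi_\psi$ varies by at most $4d$.

We use the centre of gravity method. After $J$ evaluations with subgradients, it minimizes a convex function of variation $V$ on a convex body in $\mathbf R^N$ to within $V(1-1/e)^{J/N}$ [1, Thm. 2.1]. Apply it to $\Phi_\varphi$ on $\mathcal K$, with $J=O(d^2\log(2d/\nu))$ chosen so that the guaranteed error is at most $\varepsilon_0=\nu^3/(16d^3)$. Each step costs $2d$ evaluations of $\varphi$.

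Let $\psi\le\varphi$ be the maximum of all the tangent planes obtained. Every answer received is also a correct answer for $\psi$, so the best stencil found minimizes $\Phi_\psi$ to within $\varepsilon_0$ as well. Let $(c,S)$ be the exact minimizer of the known function $\Phi_\psi$. By strong convexity, corresponding points of the two stencils are at most $2d\sqrt{\varepsilon_0/\nu}$ apart. The function $\varphi-\psi$ is $2\sqrt d$-Lipschitz on $Q$ and vanishes on the first stencil. On the second, therefore,

$$\bar\varphi-\bar\psi\le4d^{3/2}\sqrt{\varepsilon_0/\nu}=\nu\le\mu. \tag{5}$$

We evaluate $\varphi$ on $(c,S)$ and claim that this stencil is a probe.

The stencil $(0,I/2)$ has all its points in the interior of $Q$, so the subdifferential sum rule applies at the minimizer. It gives affine functions $a_j^\pm$, with gradients $g_j^\pm$, which lie below $\psi$ on $Q$, equal $\psi$ at $z_j^\pm$, and satisfy

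$$\frac1{2d}\sum_j(g_j^++g_j^-)=y,\qquad \tfrac12(\Gamma+\Gamma^T)=\mu S^{-1}.$$

Here $\Gamma$ has columns $\Gamma_j=(g_j^+-g_j^-)/(2d)$. In particular $\sum_j\Gamma_j^TSe_j=d\mu$.

Put $\psi_j=\frac12[\psi(z_j^+)+\psi(z_j^-)]$. Then

$$\tfrac12(a_j^++a_j^-)(c)=\psi_j-d\,\Gamma_j^TSe_j,\qquad a_j^\pm(c)\le\psi(c)\le\psi_j,$$

and hence $\frac12|a_j^+-a_j^-|(c)\le d\,\Gamma_j^TSe_j$. For $z\in Q$ and $\xi=z-c$, it follows that

$$\psi(z)\ge\frac1{2d}\sum_j\big[(a_j^++a_j^-)(z)+|a_j^+-a_j^-|(z)\big]\ge\bar\psi-2d\mu+y^T\xi+\|\Gamma^T\xi\|_1.$$

Because $\|\xi\|_\infty\le2$, we have $\|\Gamma^T\xi\|_1\ge\frac12\xi^T\Gamma^T\xi=\frac\mu2\|\xi\|^2_{S^{-1}}$. Together with (5), this proves (3). □

Two elementary inequalities will be used in both analyses. First, averaging $\varphi^*(\eta)\ge\max_\pm[\eta^Tz_j^\pm-\varphi(z_j^\pm)]$ over $j$ gives

$$E(\eta):=\varphi^*(\eta)-\eta^Tc+\bar\varphi\ \ge\ \frac1d\|S\eta-\delta\|_1. \tag{6}$$

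Second, (2) implies $(z-c)+M^{-1}(\eta-y)=(z-p)+M^{-1}(\eta-v)$. Since $a^Tb\le\frac14\|a+M^{-1}b\|_M^2$, we obtain, for all $z$ and $\eta$,

$$(z-c)^T(\eta-y)\le\tfrac12\|z-p\|_M^2+\tfrac12\|\eta-v\|^2_{M^{-1}}. \tag{7}$$

### 3.2. Lipschitz elements

**LEMMA 2.** *Assume* (AS.1) *and* (AS.3). *Then the models of Algorithm A satisfy*

$$\ell_{ik}\le f_i\ \text{ on }Q,\qquad \lambda_{ik}\le f_i^*,\qquad A_{ik}\succeq\sigma_k^2I,\qquad W_{ik}\succeq\sigma_k^2A_{ik}^{-1}.$$

*Proof.* By (AS.3), $f_i^*=+\infty$ outside $Q$. Also $f_i^*\ge-f_i(0)$ everywhere, and $f_i\ge f_i(0)-d$ on $Q$. This settles the case $k=0$.

Consider the new models of iteration $k$. We have $\hat\ell\le f_i$ on $Q$ by (3). For $\eta\in Q$, the optimality of $g$ in (4) gives

$$\|\eta-g\|_S^2\le(\eta-g)^T(S\eta-\delta)\le2\|S\eta-\delta\|_1,$$

so $\hat\lambda\le f_i^*$ by (6). The Hessians are $\hat A=\mu S^{-1}\succeq\sigma_{k+1}^2I$ and $\hat W=S/d=\sigma_{k+1}^2\hat A^{-1}$.

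For $A\succ0$, the relation $W\succeq\sigma^2A^{-1}$ is equivalent to
$$\begin{pmatrix}A&\sigma I\\ \sigma I&W\end{pmatrix}\succeq0.$$
All four properties are thus preserved when $\sigma$ decreases and when models are averaged. The result follows by induction. □

**THEOREM 3.** *Assume* (AS.1)–(AS.3). *Then Algorithm A satisfies*

$$f(x_k)-f_*\le\frac{144\,d^2}{(k+4)^2}.$$

*For $0<\varepsilon\le1$, it reaches accuracy $\varepsilon$ within $12d\,\varepsilon^{-1/2}$ iterations and $O(d^4\varepsilon^{-1/2}\log(2d/\varepsilon))$ sweeps.*

*Proof.* Define the computable gap

$$G_k=\sum_i\omega_i\big[\lambda_{ik}^*(U_ix_k)-\ell_{ik}(U_iw_k)\big].$$

Lemma 2 gives $\lambda_{ik}^*\ge f_i$. With (AS.2), it also gives $\sum\omega_i\ell_{ik}(U_iw_k)\le\sum\omega_i\ell_{ik}(U_ix_*)\le f_*$. Hence $f(x_k)-f_*\le G_k$. Moreover $G_0=2d$.

Fix $i$ and $k$, drop these indices, and mark iteration $k+1$ by a plus sign. Put

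$$u=U_ix_k,\qquad z=U_iw_{k+1},\qquad u_+=(1-\alpha)u+\alpha z,\qquad \eta=\nabla\lambda_+^*(u_+).$$

Then

$$\lambda_+^*(u_+)-\ell_+(z)=(1-\alpha)\big[u^T\eta-\lambda(\eta)-\ell(z)\big]+\alpha\big[z^T\eta-\hat\lambda(\eta)-\hat\ell(z)\big].$$

Since $\nabla\lambda(v)=u$, the first bracket equals $\lambda^*(u)-\frac12\|\eta-v\|_W^2-\ell(z)$. Discarding the quadratic terms of (3) and (4), and using (7) and Lemma 2, we bound the second bracket by

$$3d\mu+(z-c)^T(\eta-y)\le3d^2\sigma_+^2+\frac1{2\sigma}\big(\|z-p\|_A^2+\|\eta-v\|_W^2\big).$$

As $\alpha/\sigma=1-\alpha$, the terms in $W$ cancel, and

$$\lambda_+^*(u_+)-\ell_+(z)\le(1-\alpha)\big[\lambda^*(u)-\ell(z)+\tfrac12\|z-p\|_A^2\big]+3\alpha d^2\sigma_+^2.$$

Because $w_k$ minimizes its quadratic model over $\Omega$, the weighted sum of $\ell(z)-\frac12\|z-p\|_A^2$ over the elements is at least that of $\ell(p)$. Therefore

$$G_{k+1}\le(1-\alpha_k)G_k+3\alpha_kd^2\sigma_{k+1}^2.$$

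Now $\sigma_k/\sigma_{k+1}=1+\sigma_k/4$, and $(1+\sigma/4)^2+\sigma/3\le1+\sigma$ for $\sigma\in[0,1]$. Induction gives $G_k\le9d^2\sigma_k^2$, which is the stated bound. The number of sweeps follows from Lemma 1, in which $\nu\ge\sigma_{k+1}^2$. □

### 3.3. Smooth elements

Under (AS.4) the conjugate has curvature of its own, and this suffices in the directions where the stencil is short. In the remaining directions we use a model that couples $z$ and $\eta$.

Let $\Delta=2\sqrt d$ be the diameter of $Q$. For a differentiable function $b$, let $D_b(z,\eta;p,v)$ denote the difference at $(z,\eta)$ between $b$ and its tangent plane at $(p,v)$.

For $0<\sigma\le1$, a *joint $\sigma$-model* of $\varphi$ consists of a differentiable convex function $b$ on $Q\times\mathbf R^d$ and symmetric matrices $H(v)\succeq(\sigma^2/\Delta)I$, defined for $v\in\mathbf R^d$, with two properties. The first is

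$$b(z,\eta)\le\varphi(z)+\varphi^*(\eta)\qquad(z\in Q,\ \eta\in\nabla\varphi(Q)). \tag{8}$$

The second is that, for all $z,p',c'\in Q$ and $\eta,v'\in\mathbf R^d$,

$$D_b(z,\eta;p',v')\ge\sigma(z-c')^T\big[\eta-v'-H(v')(p'-c')\big]. \tag{9}$$

These conditions are preserved by averaging pairs $(b,H)$. Since $D_b\ge0$, they are also preserved when $\sigma$ decreases.

**LEMMA 4.** *Let $\varphi$ satisfy* (AS.1) *and* (AS.4), *let $0<\sigma\le1$, and put*

$$\Lambda(\sigma)=1+5\operatorname{arsinh}(\Delta/\sigma^2),\qquad \mu(\sigma)=144\,d^2\Lambda(\sigma)\sigma^3.$$

*From a probe with $\mu=\mu(\sigma)$ and one more evaluation, one can construct a joint $\sigma$-model $(\hat b,\hat H)$ such that, on $Q\times\mathbf R^d$,*

$$\hat b(z,\eta)-z^T\eta\ge-4d\mu-(z-c)^T(\eta-y). \tag{10}$$

*Proof.* Here let $g=\nabla\varphi(c)$, and write $\xi=z-c$ and $\zeta=\eta-g$. By (6) and the triangle inequality, $E(\eta)+E(g)\ge\|S\zeta\|/d$. Taking conjugates in the inequality $\varphi(z)\le\varphi(c)+g^T\xi+\frac12\|\xi\|^2$ gives $E(\eta)-E(g)\ge\frac12\|\zeta\|^2$. Adding these two bounds and using (3), we obtain

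$$\varphi(z)+\varphi^*(\eta)\ge y^T\xi+\eta^Tc-3d\mu+\frac\mu2\|\xi\|^2_{S^{-1}}+\frac14\|\zeta\|^2+\frac1{2d}\|S\zeta\|. \tag{11}$$

Take coordinates in an orthonormal eigenbasis of $S$. Call a coordinate *short* if its eigenvalue is at most
$$\theta=\frac{\mu}{2\sigma^2}=72d^2\Lambda\sigma,$$
and *long* otherwise. Define the scalar functions

$$\rho(t)=\sqrt{\sigma^4+t^2},\qquad r(s,t)=\rho(t)s^2+5\int_0^t\operatorname{arsinh}(t'/\sigma^2)\,dt'.$$

Set $\hat b=y^T\xi+\eta^Tc-4d\mu+\sum_jR_j$, and let $\hat H(v')$ be diagonal, where

$$\begin{aligned}R_j&=\sigma^2\xi_j^2+\tfrac14\zeta_j^2,&\hat H_{jj}&=2\sigma&&\text{if $j$ is short},\\ R_j&=18\sigma\Delta\,r(\xi_j/\Delta,\zeta_j),&\hat H_{jj}&=\rho(v'_j-g_j)/\Delta&&\text{if $j$ is long}.\end{aligned}$$

The required lower bound on $\hat H$ is clear, and (10) holds because every $R_j$ is nonnegative.

We next verify (8). The short terms are bounded by the two quadratic terms of (11). For $z\in Q$ and $\eta\in\nabla\varphi(Q)$ we have $|\xi_j|,|\zeta_j|\le\Delta$, so $r(\xi_j/\Delta,\zeta_j)\le\sigma^2+\Lambda|\zeta_j|$. If $\zeta_L$ collects the long coordinates, the long terms sum to at most

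$$36d^{3/2}\sigma^3+36d\Lambda\sigma\|\zeta_L\|\le d\mu+\frac\theta{2d}\|\zeta_L\|\le d\mu+\frac1{2d}\|S\zeta\|.$$

Thus (11) implies (8).

It remains to check convexity and (9), which we do coordinate by coordinate. A short term is convex, and (9) for it is (7) with $M=2\sigma$.

For a long term, note that $|\rho'|\le1$ and $\rho''\ge0$. When $|s|\le1$, the second derivative of $r$ in a direction $(a,e)$ is

$$2\rho a^2+4\rho's\,ae+(\rho''s^2+5/\rho)e^2\ \ge\ \rho a^2+e^2/\rho. \tag{12}$$

This proves convexity. Now put

$$a=\frac{(z-p')_j}{\Delta},\qquad a'=\frac{(p'-c')_j}{\Delta},\qquad e=(\eta-v')_j,\qquad \rho_0=\rho(v_j'-g_j).$$

Then $|a'|\le1$ and $|a+a'|\le1$. Writing $D_r$ for the corresponding remainder of $r$, we must show that
$$(a+a')(e-\rho_0a')\le18D_r.$$
Along the segment that defines $D_r$, we have $|\rho-\rho_0|\le|e|$.

If $|e|\le\rho_0/2$, integrating (12) gives $D_r\ge\frac14(\rho_0a^2+e^2/\rho_0)$. By (7) with $M=\rho_0$, the left side is at most $2D_r$.

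If $|e|>\rho_0/2$, then $\rho\le3|e|$ on the segment, and (12) gives $D_r\ge|e|/6$. The left side is at most $|e|+\rho_0\le3|e|\le18D_r$. □

To state the modified algorithm, let $Z$ be the set of all $(U_1x,\dots,U_mx)$ with $x\in\Omega$ and every $U_ix\in Q$. By (AS.2), this is a nonempty polytope. Write

$$\langle z,\eta\rangle=\sum_i\omega_iz_i^T\eta_i,\qquad h(\eta)=\min_{u\in Z}\langle u,\eta\rangle,\qquad B_k(z,\eta)=\sum_i\omega_ib_{ik}(z_i,\eta_i).$$

**Algorithm B.**

*Step 0.* Set $k=0$, $g_i=\nabla f_i(0)$, $H_{i0}=2I$ and
$$b_{i0}(z,\eta)=g_i^Tz+\|z\|^2-d+\tfrac14\|\eta-g_i\|^2.$$

*Step 1.* Solve the convex-concave problem

$$G_k=\min_{u\in Z}\ \max_{z\in Z,\,\eta}\big[\langle u,\eta\rangle-B_k(z,\eta)\big]=\max_{z\in Z,\,\eta}\big[h(\eta)-B_k(z,\eta)\big]. \tag{13}$$

Choose $x_k\in\Omega$ so that $(U_ix_k)_i$ is a minimizing $u$. Let $(p,v)$ attain the last maximum.

*Step 2.* Probe each element with data $(p_i,v_i,H_{ik}(v_i),\mu(\sigma_{k+1}))$, and form the joint $\sigma_{k+1}$-model of Lemma 4.

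*Step 3.* Set $(b_{i,k+1},H_{i,k+1})=(1-\alpha_k)(b_{ik},H_{ik})+\alpha_k(\hat b_i,\hat H_i)$. Increase $k$ by one and return to Step 1.

The equality in (13) is the minimax theorem. The extrema are attained because $Z$ is compact and $B_k$, which contains a positive multiple of $B_0$, grows quadratically in $\eta$. Step 1 requires no evaluations.

**THEOREM 5.** *Assume* (AS.1), (AS.2) *and* (AS.4). *Then Algorithm B satisfies*

$$f(x_k)-f_*=O\!\left(\frac{d^3\log(d(k+2))}{(k+4)^3}\right)$$

*with an absolute constant. For $0<\varepsilon\le1$, it reaches accuracy $\varepsilon$ within $O(d^4\varepsilon^{-1/3}\log^{4/3}(2d/\varepsilon))$ sweeps.*

*Proof.* We have $f_i(z)+f_i^*(\eta)\ge g_i^Tz+\frac12\|\eta-g_i\|^2$. With (7), this shows that $(b_{i0},H_{i0})$ is a joint 1-model. By Lemma 4 and induction, $(b_{ik},H_{ik})$ is a joint $\sigma_k$-model.

Taking $z_i=U_ix_*$ and $\eta_i=\nabla f_i(U_ix_k)$ in (13), and using (8), gives $f(x_k)-f_*\le G_k$. Also $h(\eta)\le\langle z,\eta\rangle$ for $z\in Z$, which gives $G_0\le d$.

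The point $(p,v)$ minimizes the sum of the differentiable convex function $B_k$ and the convex function $-h$. Its optimality condition, followed by (9) and (2), yields

$$B_k(z,\eta)-h(\eta)\ge-G_k+D_{B_k}(z,\eta;p,v)\ge-G_k+\sigma_k\langle z-c,\eta-y\rangle$$

for all $z\in Z$ and all $\eta$. Here $c$ and $y$ collect the results of the probes. By (10),

$$\sum_i\omega_i\hat b_i(z_i,\eta_i)-h(\eta)\ge-4d\mu(\sigma_{k+1})-\langle z-c,\eta-y\rangle.$$

When these inequalities are averaged with weights $1-\alpha_k$ and $\alpha_k$, the inner products cancel. Hence

$$G_{k+1}\le(1-\alpha_k)G_k+576\,\alpha_kd^3\Lambda(\sigma_{k+1})\sigma_{k+1}^3.$$

The sequence $\Lambda(\sigma_k)$ increases, and $(1+\sigma/4)^3+\sigma/22\le1+\sigma$ on $[0,1]$. Induction gives $G_k\le22\cdot576\,d^3\Lambda(\sigma_k)\sigma_k^3$.

Thus $O(d\,\varepsilon^{-1/3}\log^{1/3}(2d/\varepsilon))$ iterations suffice. Lemma 1, with $\nu\ge\sigma_{k+1}^3/\Delta$, bounds the number of sweeps in each. □

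### 3.4. Lower bounds

We now give the algorithm more power. It may be randomized and may choose arguments anywhere in $\mathbf R^d$. An evaluation may return any *local information*, meaning any answer that is the same for two functions that agree near the argument. This includes all derivatives that exist there.

**THEOREM 6.** *Let $d\ge11$, let $q\ge2$ be a power of two, and let $K\ge0$ be an integer with*

$$4000\,(K+1)\log_2q\le q^{1-8/(d-2)}. \tag{14}$$

*For every algorithm using at most $K$ sweeps, there is a problem* (1) *with $\Omega=[0,1]^n$, $n\le q^6$, $m\le q^3$ and equal weights, such that*

(a) (AS.1)–(AS.3) *hold, and the element gradients are $4q$-Lipschitz;*

(b) *the algorithm returns a feasible $x$ with $f(x)-f_*\le4/q^2$ with probability at most $1/q$.*

We first construct the problems, then prove a lemma about their approximate solutions, and finally prove the theorem. The auxiliary notation is independent of §§ 3.1–3.3. Put

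$$r=5\log_2q,\qquad T=(K+1)r,\qquad \tau=\tfrac18q^{-8/(d-2)},\qquad \gamma=1-\tau.$$

Condition (14) says that $T\le q\tau/100$.

*States.* A state is a string $s$ of $r$ bits. Identify the $q^5$ states with the polynomials of degree at most four over the field $\mathbf F_q$. For $P\in\mathbf F_q^2$, write $P\in s$ if $P$ lies on the graph of $s$. Each state contains $q$ points, and two distinct states share at most four.

A maximal $q^{-4/(d-2)}$-separated subset of the unit ball of $\mathbf R^{d-2}$ has at least $q^4$ points, by comparison of volumes. Lifting them to a hemisphere gives $q^4$ unit vectors in $\mathbf R^{d-1}$ at mutual distance at least $\sqrt{8\tau}$. Index these vectors by the four nonconstant coefficients of a polynomial, and let $u_s$ be the vector of the state $s$.

Distinct states through a common point have distinct vectors. If $u_s^Tz>\gamma\|z\|$, then $u_s$ is at distance less than $\sqrt{2\tau}$ from $z/\|z\|$. Consequently,

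$$\text{for any }P\text{ and }z,\text{ at most one state }s\ni P\text{ has }u_s^Tz>\gamma\|z\|. \tag{15}$$

*Variables.* The successor of a state $s$ under a bit $b$ is obtained by deleting its first bit and appending $b$. The variables are $x(t,s,b)\in[0,1]$ for $1\le t\le T$, so $n=2Tq^5\le q^6$. Put
$$\mathrm{out}_t(s)=x(t,s,0)+x(t,s,1).$$
Let $\mathrm{in}_{t+1}(s)$ be the sum of $x(t,s',b)$ over the pairs $(s',b)$ with successor $s$. Let $\mathrm{in}_1$ equal one at the zero state and zero elsewhere.

An instance is specified by hidden bits $\beta_1,\dots,\beta_T$. They define a path in which $s_1$ is the zero state and $s_{t+1}$ is the successor of $s_t$ under $\beta_t$.

*Elements.* For each stage $t$ and point $P$ we define four functions, so $m=4Tq^2\le q^3$. The *mass* and *balance* functions each have one internal variable, and are

$$\max\Big\{0,\ \sum_s\mathrm{out}_t(s)-1\Big\}\qquad\text{and}\qquad\Big|\sum_{s\ni P}\big[\mathrm{out}_t(s)-\mathrm{in}_t(s)\big]\Big|.$$

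For $b=0,1$, the *test* function $(t,P,b)$ has the $d$ internal variables

$$(\rho,z)=\sum_{s\ni P}x(t,s,b)\,(1,u_s).$$

It equals

$$\max\{0,\ \gamma\|z\|-\gamma\rho\}, \tag{16}$$

except when $P\in s_t$ and $b\ne\beta_t$, in which case it equals

$$\max\{0,\ \gamma\|z\|-\gamma\rho,\ u_{s_t}^Tz-\gamma\rho-1/q\}. \tag{17}$$

The matrices $U_i$ do not depend on $\beta$.

All these functions $\phi_i$ are convex and nonnegative, with subgradients in $Q$ of norm at most $\sqrt2$. The elements are their Moreau envelopes

$$f_i(w)=\min_{w'}\big[\phi_i(w')+2q\|w-w'\|^2\big].$$

The minimizing $w'$ is within $\sqrt2/(4q)$ of $w$. The gradient of $f_i$ is $4q$-Lipschitz and is a subgradient of $\phi_i$ at $w'$, so it lies in $Q$. Moreover,

$$\max\{0,\ \phi_i-1/(4q)\}\le f_i\le\phi_i. \tag{18}$$

Let $x_*$ equal one at the triples $(t,s_t,\beta_t)$ and zero elsewhere. Every element vanishes at $x_*$, and every $U_ix_*$ lies in $Q$. Thus $f_*=0$, and assertion (a) holds for every $\beta$.

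**LEMMA 7.** *If $x\in\Omega$ and $f(x)\le4/q^2$, then $\sum_s\mathrm{in}_{T+1}(s)\le2$ and $\mathrm{in}_{T+1}(s_{T+1})\ge\frac12$.*

*Proof.* The element values sum to $mf(x)\le16T$. Each stage has $q^2$ identical mass elements, so (18) gives

$$\sum_s\mathrm{out}_t(s)\le1+\frac1{4q}+\frac{16T}{q^2}\le2.$$

For $t=T$, this is the first assertion. Since other states meet $s_t$ in at most four points, it also gives

$$\sum_{P\in s_t}\ \sum_{s\ni P,\ s\ne s_t}\mathrm{out}_t(s)\le8. \tag{19}$$

Let $E_t'$ and $E_t''$ be the sums of the values of the balance and test elements of stage $t$. Summing the balance elements over $P\in s_t$, and using (18) and (19), we find

$$q\big[\mathrm{in}_t(s_t)-\mathrm{out}_t(s_t)\big]\le E_t'+9.$$

In the last term of (17), the variable $x(t,s_t,1-\beta_t)$ has coefficient $\tau$, and every other variable has coefficient at least $-2$. Summing over $P\in s_t$ in the same way gives

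$$q\tau\,x(t,s_t,1-\beta_t)\le E_t''+18.$$

Therefore

$$\mathrm{in}_{t+1}(s_{t+1})\ge\mathrm{out}_t(s_t)-x(t,s_t,1-\beta_t)\ge\mathrm{in}_t(s_t)-\frac{E_t'+E_t''+27}{q\tau}.$$

We start from $\mathrm{in}_1(s_1)=1$, and the total loss is at most $43T/(q\tau)<\frac12$. □

*Proof of Theorem 6.* Draw $\beta$ uniformly at random. By averaging over an algorithm's random choices, it suffices to bound the success probability of a deterministic algorithm.

If $u_{s_t}^Tz\le\gamma\|z\|$, then (16) and (17) agree within distance $1/(2q)$ of $(\rho,z)$. This distance exceeds $\sqrt2/(4q)$, so their envelopes agree near $(\rho,z)$ and return the same local information.

Consider an auxiliary run in which sweep $k$ is answered as if (17) were replaced by (16) at all stages $t>kr$. The answers to sweep $k$ then depend only on $\beta_1,\dots,\beta_{kr}$. Hence the arguments chosen in sweep $k$ depend only on $\beta_1,\dots,\beta_{(k-1)r}$.

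For $t>kr$, the state $s_t=(\beta_{t-r},\dots,\beta_{t-1})$ is uniform and independent of these arguments. By (15), the $2q^2$ test evaluations of stage $t$ single out at most $2q^2$ of the $q^5$ states. Unless $s_t$ is one of them, the auxiliary answers at that stage are the true answers. The auxiliary and true runs therefore coincide, except with probability at most $2KT/q^3$.

The output $x$ of the auxiliary run depends only on the first $Kr=T-r$ bits, so it is independent of the uniform state $s_{T+1}$. When $x\in\Omega$ and $\sum_s\mathrm{in}_{T+1}(s)\le2$, at most four states have $\mathrm{in}_{T+1}(s)\ge\frac12$. By Lemma 7, this output succeeds with probability at most $4/q^5$.

Since $K\le T\le q/800$, the true run succeeds with probability at most $2KT/q^3+4/q^5\le1/q$. □

**COROLLARY 8.** *Consider algorithms that reach accuracy $\varepsilon$, with probability at least $\frac12$, on all bound constrained problems satisfying* (AS.1) *and* (AS.2) *together with a specified one of* (AS.3) *and* (AS.4), *for all $m$ and $n$. Put $\kappa=\frac12$ for* (AS.3) *and $\kappa=\frac13$ for* (AS.4). *As $\varepsilon\to0$, the following hold.*

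(i) *For $d=\lceil\log_2(1/\varepsilon)\rceil+10$, the optimal worst case number of sweeps is $\varepsilon^{-\kappa}$, up to powers of $\log(1/\varepsilon)$.*

(ii) *For fixed $d\ge11$, it is $\Omega\big(\varepsilon^{-\kappa(1-8/(d-2))}/\log(1/\varepsilon)\big)$.*

*Proof.* Let $q$ be the largest power of two not exceeding $\varepsilon^{-\kappa}$. Under (AS.3), Theorem 6 applies directly, since $\varepsilon\le q^{-2}$. Under (AS.4), divide its elements by $4q$; the accuracy in (b) becomes $q^{-3}\ge\varepsilon$. This proves (ii).

In (i) we have $q^{8/(d-2)}\le16$, so $\Omega(\varepsilon^{-\kappa}/\log(1/\varepsilon))$ sweeps are necessary. Theorems 3 and 5 give the upper bounds. □

## 4. Conclusions and perspectives

For convex elements, partial separability improves the order of convergence uniformly in the size of the problem. Nonsmooth elements can be handled at the rate usually associated with smooth ones, and smooth elements at a rate better than that of accelerated gradient methods.

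The gain has a limit. No bound that is independent of $m$ and $n$ and polynomial in $d$ can have a smaller exponent of $1/\varepsilon$. Since the problems of Theorem 6 have size polynomial in $1/\varepsilon$, no method can guarantee a number of sweeps polynomial in $d$, $\log m$, $\log n$ and $\log(1/\varepsilon)$ either. This applies in particular to trust region methods such as those of [3], whatever local information their models use.

Several questions remain. For fixed $d$, our upper and lower exponents differ by $O(1/d)$. The lower bound uses internal variables that combine many of the original ones, so it does not cover elements that select a few variables on a regular mesh. The subproblem of Algorithm B is convex but not quadratic, and the centre of gravity method in Lemma 1 was chosen for its short analysis rather than for practical use. Finally, it would be valuable to know whether partitioned secant updates can replace the probes while keeping these rates.
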